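\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\tV}{\tilde{V}}
\newcommand{\dd}{\,\text{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\def\P{{\sf P}}
\def\E{{\sf E}}

\begin{document}

\title{A quantum diffusion network with\\ exponentially small annealing error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesidis's quantum diffusion network is a stochastic Hopfield network whose
objective $V$ is modified by an auxiliary function. We ask whether an
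auxiliary function computed from $V$ and $\nabla V$ at the current state can
change the order of the annealing error, which for thermal annealing is a
power of the run length $N$. We show that a weighted logarithm of the
network's kinetic energy makes the error exponentially small in $N$ for
generic $V$. The network stores no past states and is not told $\min V$. The
exact error exponent is the integral of a principal eigenvalue along the
schedule. It is of order $\Delta^2$ in the energy gap $\Delta$, as in the
Landau--Zener formula, and an iterated-logarithm correction raises it to
order $\Delta$.
\end{abstract}

\section{Introduction}

Wong's diffusion network \cite{wong} minimizes a function $V$ on a cube by
adding noise at temperature $T$ to a Hopfield network \cite{hopfield}. It
finds the ground states under logarithmic cooling \cite{kesidis95,hks}. Its
``quantum'' version \cite{kesidis} replaces $V$ by $V-\Gamma\tV$, and
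``kinetic'' auxiliary functions $\tV$, built from derivatives of $V$, are
suggested there. The joint annealing result of \cite{kesidis} takes
$\Gamma=\mbox{o}(T)$ and keeps the logarithmic schedule, so it exhibits no
gain from $\tV$. We ask whether a kinetic auxiliary function can change the
order, in the run length $N$, of the probability of ending in the wrong well.

For thermal annealing this probability is a power of $N$. On finite spaces
that remains so for the best cooling schedule tailored to $N$
\cite{catoni92}; for diffusions see \cite{marquez,tang-zhou}. Transformations
of the energy lower the barriers, but they are tuned by a threshold related
to $\min V$ \cite{catoni98,fqg,choi}. When $\min V$ is known, state-dependent
noise gives algebraic rates \cite{ery1,ery2} or almost sure exponential
convergence \cite{benaim-miclo}. Errors that are exponentially small, or
nearly so, can be had by running several processes or by storing the best
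state seen \cite{dong-tong,km}. The network has none of these resources: its
only memory is its current state.

Our auxiliary function is roughly $\tV=-h(V)\log|\dot x|$, where $\dot x$ is
the velocity of the noiseless Hopfield network and $h$ is a fixed decreasing
function. The schedule does not depend on $V$, and it is enough to halve the
temperature. For generic $V$, with ground states anywhere in the closed cube,
we prove the following.
\begin{itemize}
\item With an iterated-logarithm correction to $\tV$,
\[
\P(V(x_N)>\min V+\delta)\le Ce^{-cN\delta}\quad\mbox{for all }\delta>0 .
\]
The constants do not depend on how nearly the wells tie
(Corollary \ref{tail}). Accuracy $\delta$ with confidence $1-\gamma$ thus
takes time $\mbox{O}(\delta^{-1}\log(1/\gamma))$. Under logarithmic cooling
the time is exponential in this quantity \cite[(16)]{km}.
\item The error is $\exp(-N(I+\mbox{o}(1)))$, with a formula for $I$. If
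$\Delta$ is the energy gap, $I$ is of order $\Delta^2$ without the correction
and of order $\Delta$ with it (Theorem \ref{exact}).
\item With any fixed smooth $\tV$ and small $\Gamma$, in particular with
$\tV=0$, no schedule does better than a power of $N$ once $V$ has a
nonglobal local minimum (Theorem \ref{nogo}).
\end{itemize}

The closest work is that of Bena\"{\i}m and Miclo \cite{benaim-miclo} and of
Engquist, Ren and Yang \cite{ery2}. From it we take the idea that a
nonintegrable singularity of the invariant density captures a diffusion. They
place the singularity at the ground states by using the value of $\min V$. We
place one at every equilibrium of the Hopfield network, and let the schedule
make them nonintegrable in order of energy. For a fixed fraction of the run,
the ground states are then the only traps. We know of no earlier annealing
diffusion shown to have exponentially small error using neither extra memory
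nor global information about $V$.

\section{Specification of the network and its auxiliary function}

Let $D=(-1,1)^n$ with $n\ge2$, let $w>0$, and put
\[
f(\xi)=\frac{1-\xi^2}{w},\qquad A(x)=\mbox{diag}(f(x^1),\dots,f(x^n)),\qquad
|\xi|_A^2=\xi\cdot A\xi .
\]
For $V,\tV\in C^\infty(\bar D)$, the network of \cite{kesidis} is
\begin{equation}\label{machine}
\dd u_t=-\nabla[V-\Gamma\tV](x_t)\dd t+\sqrt{2T}\,A(x_t)^{-1/2}\dd W_t,
\qquad x^k_t=\tanh(u^k_t/w),
\end{equation}
where $W$ is Brownian motion. By It\^o's formula, $x_t$ has generator
\[
\cL\phi=T\mu^{-1}\,\mbox{div}(\mu A\nabla\phi),\qquad
\mu:=\exp(-(V-\Gamma\tV)/T).
\]
We do not normalize $\mu$. Integrals with no stated measure are Lebesgue.

The degeneracy of $A$ on $\partial D$ is removed by a standard lift. Let
$\cM$ be the product of $n$ two-dimensional spheres of radius $\sqrt w$, and
let $\pi:\cM\to\bar D$ list the cosines of the polar angles. Then $\pi$ sends
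volume to a multiple of Lebesgue measure, and
$|\nabla(\phi\circ\pi)|=|\nabla\phi|_A\circ\pi$. The process $x_t$ is the
image of the Langevin diffusion on the closed manifold $\cM$ with potential
$(V-\Gamma\tV)\circ\pi$ and temperature $T$. So $\partial D$ contributes no
terms when $\cL$ is integrated by parts. A {\em test function} is a $\phi$
with $\phi\circ\pi\in H^1(\cM)$.

For $T=\Gamma=0$ the network is $\dot x=-F(x)$, where $F:=A\nabla V$. Its set
of {\em equilibria},
\[
\cC:=\{y\in\bar D: F(y)=0\},
\]
contains all corners and all local extrema of $V$. Call $V$ {\em regular} if
the Jacobian $\nabla F(y)$ is invertible at each $y\in\cC$. Equivalently, at
each such $y$ the Hessian of $V$ along the open face containing $y$ is
nondegenerate, and the partial derivatives across that face are nonzero. By
Sard's theorem on each face, almost every linear perturbation of any smooth
function is regular. We assume that $V$ is regular. Then $\cC$ is finite, and
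for some $L$,
\begin{equation}\label{regular}
\|V\|_{C^3}\le L,\qquad \max_{y\in\cC}\|\nabla F(y)^{-1}\|\le L,\qquad
|F(x)|\ge\dist(x,\cC)/L .
\end{equation}
Let $\cG\subset\cC$ be the set of ground states, and define the {\em gap}
\[
\Delta:=\min_{\cC\setminus\cG}V-\min_{\bar D}V .
\]

Fix a smooth $h:\mathbb R\to(1,2)$ with $h'<0$, such as $(3-\tanh v)/2$, and
fix $b\in\{0,1\}$. Our auxiliary function is
\begin{equation}\label{aux}
\tV:=-h(V)\log\rho(p),\qquad p:=\sqrt{\eps^2+|F|^2},\qquad
\rho(p):=p\,[\log(e+1/p)]^b .
\end{equation}
The case $b=1$ is the correction mentioned above. Note that
\begin{equation}\label{rho}
\frac{p\rho'(p)}{\rho(p)}=1-\frac{b}{(1+ep)\log(e+1/p)}\in(0,1].
\end{equation}
The cutoff $\eps$ keeps $\tV$ smooth. The network is run on $[0,N]$ with any
$\eps\in(0,e^{-N^2}]$, from an initial density $m_0\in L^2(D)$.

At time $t$ the parameters are $T_s$ and $\Gamma_s$, where $s=t/N$. These are
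fixed smooth positive functions of $s\in[0,1]$, whose ratio
$\Lambda_s:=\Gamma_s/T_s$ satisfies
\[
\partial_s\Lambda_s>0,\qquad \Lambda_0\le n/2,\qquad \Lambda_1\ge n .
\]
One may take $\Gamma_s=n$ and $T_s=2-s$, or $\Gamma_s=ne^{-s}$ and
$T_s=2e^{-2s}$. We write
\[
\mu=\mu^\eps_s=e^{-V/T_s}\rho(p)^{-\Lambda_sh(V)},\qquad
\cE(\phi)=\cE^\eps_s(\phi):=T_s\int|\nabla\phi|_A^2\,\mu^\eps_s ,
\]
and allow $\eps=0$ in statements that concern only $\mu$ and $\cE$.

Positive constants $c,C,R$ depend only on $n,w,h,L$, the schedules and
$\|m_0\|_2$. In particular they do not depend on $N$, $\eps$ or $\Delta$. The
values of $c$ and $C$ may change between occurrences. Put
\[
B(y,r)=\{x\in D:|x-y|<r\},\qquad K_r=\{x\in\bar D:\dist(x,\cC)\ge r\}.
\]
Since $\tV\ge-C$, and since $\Lambda$ and $\rho$ are increasing,
\begin{equation}\label{mono}
\mu\ge c,\qquad \partial_s\log\mu^\eps_s\ge-C,\qquad
\mu^\eps_s\uparrow\mu^0_s\ \mbox{ as }\eps\downarrow0 .
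\end{equation}
On $K_r$ this convergence is uniform, and $\mu$ and $|\nabla\log\mu|$ are at
most a constant $C(r)$.

\section{Freezing of the equilibria}

For $y\in\cC$ let $a_y(s):=\Lambda_sh(V(y))$. Define $\sigma(v)\in(0,1)$ by
\[
\Lambda_{\sigma(v)}h(v)=n .
\]
Then $c\le\sigma'\le C$ on $[-L,L]$, and $a_y(s)\ge n$ exactly when
$s\ge\sigma(V(y))$. We show that $y$ releases the process before this time
and holds it afterwards.

By (\ref{regular}) and Taylor's formula, $c|x-y|\le|F(x)|\le C|x-y|$ within
distance $c$ of $y\in\cC$. So the equilibria are $c$-separated and
$|\cC|\le C$. If $|y^k|<1$, the $k$th row of $\nabla F(y)$ is
$f(y^k)\nabla\partial_kV(y)$, and therefore $f(y^k)\ge c$. Hence, for small
$R$, the sets $B(y,2R)$ are disjoint truncated cones with vertices $y$. We
take $N$ large enough that $\sqrt\eps\le R/2$, and call
$\{|x-y|\le\sqrt\eps\}$ the {\em core} of $y$.

On $B(y,R)$ write $r=|x-y|$, and define
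\[
q(x):=\sum_k\int_{y^k}^{x^k}\frac{\xi-y^k}{f(\xi)}\dd\xi,\qquad
\hat n:=n+(x-y)\cdot\nabla\log\mu .
\]
The function $q$ is a multiple of the relative entropy used as a Lyapunov
function in replicator dynamics \cite{hofbauer}. It satisfies
$A\nabla q=x-y$, which lets us treat all faces of the cube alike. In
particular, with $\Upsilon:=|\nabla q|_A^2=(x-y)\cdot\nabla q$,
\begin{equation}\label{Lq}
\cL q^{1+\kappa}=(1+\kappa)\,T\,q^\kappa\,(\hat n+\kappa\Upsilon/q).
\end{equation}
Thus $\hat n$ plays the part of the dimension of a Bessel process.

\begin{lemma}\label{local}
If $R$ is small, the following hold on $B(y,R)\setminus\{y\}$.
\begin{enumerate}
\item[(a)] $cr^2\le q\le Cr$ and $q\le\Upsilon\le3q$.
\item[(b)] $c\le\mu\,\rho(\max(r,\eps))^{a_y}\le C$.
\item[(c)] $n-a_y-C/\log(1/r)\le\hat n\le C$. If $r\ge\sqrt\eps$, then also
\[
\hat n\le n-a_y+C/\log(1/r).
\]
\end{enumerate}
\end{lemma}

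\proof
(a) Let $r_k=|x^k-y^k|$ and compare the $k$th terms of $\Upsilon$ and $q$. If
$|y^k|<1$, they are $r_k^2/f(y^k)$ and half of that, up to factors
$1+\mbox{O}(r)$. If $|y^k|=1$, they are $wr_k/(2-r_k)$ and
$\int_0^{r_k}w(2-\xi)^{-1}\dd\xi$.

(b) The quantities $p$ and $\max(r,\eps)$ are comparable, and by (\ref{rho})
so are their images under $\rho$. Also
$|h(V(x))-h(V(y))|\,|\log\rho(p)|\le Cr\log(1/r)$.

(c) We have $\nabla F(x)(x-y)=F(x)+\mbox{O}(r^2)$ and $|F|\ge cr$.
Differentiating $\log\mu$ therefore gives
\begin{equation}\label{nhat}
\hat n=n-\Big(\frac1T+\Lambda h'(V)\log\rho(p)\Big)(x-y)\cdot\nabla V
-\Lambda h(V)\,\theta\,(1+\mbox{O}(r)),
\end{equation}
where
\[
\theta:=\frac{p\rho'(p)}{\rho(p)}\,\frac{|F|^2}{p^2}\in[0,1].
\]
So $\hat n=n-a_y\theta+\mbox{O}(r\log(1/r))$. If $r\ge\sqrt\eps$, then
$p\le Cr$ and $1-|F|^2/p^2\le Cr^2$, and (\ref{rho}) gives
$1-\theta\le C/\log(1/r)$.
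\qed

We now fix $R$ so small that $\rho(R)\le1$ and the terms $C/\log(1/r)$ in (c)
are at most $1/4$.

\begin{lemma}\label{freeze}
Suppose that $x_t=x\in B(y,R)$, and let $r=|x-y|$. In (b) and (c), let
$0<\eta\le1$ and $r<r_1\le e^{-C/\eta}$, with $C$ sufficiently large.
\begin{enumerate}
\item[(a)] If $t\le N-1$ and $a_y(t/N)\ge n$, the process avoids the core of
$y$ throughout $[t,t+1]$ with probability at most $C\sqrt r$.
\item[(b)] If $a_y(t/N)\ge n+\eta$, it leaves $B(y,r_1)$ during $[t,N]$ with
probability at most $Cr_1^{-3}(r+N\eps^{\eta/12})$.
\item[(c)] If $t\le N-1$ and $a_y((t+1)/N)\le n-\eta$, it leaves $B(y,r_1)$
by time $t+1/2$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\proof
We use (\ref{Lq}), Lemma \ref{local} and Dynkin's formula.

(a) With $\kappa=-1/2$ we get $\cL\sqrt q\le-c$ on $B(y,R)$ outside the core.
Let $\zeta$ be the time taken to leave this region, truncated at $1$. Then
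\[
\E\sqrt{q(x_{t+\zeta})}+c\,\E\zeta\le\sqrt{q(x)}\le C\sqrt r .
\]
If the core is avoided, then $\zeta=1$ or $q(x_{t+\zeta})\ge cR^2$.

(b) Take $\kappa=\eta/6$, so that $q^{1+\kappa}$ is $C^2$ on $B(y,R)$. In
$B(y,r_1)$ outside the core, $\hat n\le-\eta/2$ and hence
$\cL q^{1+\kappa}\le0$. In the core,
$\cL q^{1+\kappa}\le CT\eps^{\eta/12}$. So the mean of $q^{1+\kappa}$ at the
earlier of $N$ and the exit time is at most $C(r+N\eps^{\eta/12})$. On exit,
$q^{1+\kappa}\ge cr_1^3$.

(c) Here $\cL q\ge c\eta$ on $B(y,r_1)$. The time taken to exit, truncated at
$1$, has mean at most a constant times $r_1/\eta$, which is at most $1/4$.
\qed

\section{Global optimization over a finite horizon}

Fix $v,v'$ with $\min V\le v<v'\le L$ such that no equilibrium has its energy
in $(v,v')$, and put
\[
\cF:=\{y\in\cC:V(y)\le v\}.
\]
Call a test function $\phi$ with $\cE(\phi)<\infty$ {\em admissible} if it
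vanishes on the cores of the points of $\cF$ or, when $\eps=0$, on some
neighborhood of $\cF$. For $\sigma(v)\le s<\sigma(v')$ define the principal
eigenvalue
\begin{equation}\label{lambda}
\lambda^\eps(s):=\inf\left\{\frac{\cE^\eps_s(\phi)}{\int\phi^2\mu^\eps_s}:
\ \phi\ne0\mbox{ admissible}\right\}.
\end{equation}
For $\eps>0$ it is upper semicontinuous in $s$, being an infimum of
continuous functions.

Let $\bar a:=\max(n-\frac12,\Lambda_sh(v'))$, so that $a_y\le\bar a<n$ for
$y\in\cC\setminus\cF$, and put
\[
\Theta_s(r):=\int_0^r\rho(\xi)^{-\bar a}\xi^{n-1}\dd\xi .
\]
For $b=0$ we have $\Theta_s(R)\le1/(n-\bar a)$. For $b=1$ we have
$\Theta_s(R)\le\int_0^R\rho^{-n}\xi^{n-1}\dd\xi\le C$, since $n\ge2$. With
Lemma \ref{local}(b), this gives
\begin{equation}\label{mass}
\int_{B(y,R)}\mu\le C\Theta_s(R)\le C(\sigma(v')-s)^{b-1},
\qquad y\in\cC\setminus\cF .
\end{equation}

\begin{lemma}\label{hardy}
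Let $\sigma(v)\le s<\sigma(v')$ and $0\le\eps\le R^2/4$. For admissible
$\phi$,
\begin{align}
\int_{B(y,R)}\frac{\phi^2\mu}{q}&\le C\cE(\phi), && y\in\cF,\label{H1}\\
\int_{D\setminus K_r}\phi^2\mu&\le C(r+\Theta_s(r))\,\cE(\phi),
&& r\le R/2.\label{H2}
\end{align}
Moreover,
\begin{equation}\label{H3}
c\,(\sigma(v')-s)^{1-b}\le\lambda^\eps(s)\le C .
\end{equation}
\end{lemma}

\proof
We prove Hardy inequalities along rays from $y$. On almost every ray $\phi$
is locally absolutely continuous, and
\begin{equation}\label{ray}
(r\partial_r\phi)^2=(\nabla q\cdot A\nabla\phi)^2\le3q\,|\nabla\phi|_A^2 .
\end{equation}

Let $y\in\cF$ and $U=r^n\mu/q$. Outside the core,
$r\partial_r\log U=\hat n-\Upsilon/q\le-1/2$. Integrating by parts and
dropping the nonpositive term at $R$,
\[
\int_0^R\phi^2U\frac{\dd r}{r}\le-2\int_0^R\phi^2\,\partial_rU\dd r
\le4\int_0^R|\phi|\,|r\partial_r\phi|\,U\frac{\dd r}{r}.
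\]
By the Cauchy--Schwarz inequality and (\ref{ray}), the left side is at most
$48\int_0^R|\nabla\phi|_A^2\mu\,r^{n-1}\dd r$. Integration over directions
gives (\ref{H1}). Since $q\le Cr$, it also bounds the contribution of $\cF$
to (\ref{H2}).

Because $\mu\ge c$, both $\int|\nabla\phi|_A^2$ and $\int_{B(y,R)}\phi^2$
are at most $C\cE(\phi)$. The Poincar\'e inequality on $\cM$ then yields
\begin{equation}\label{poincare}
\int_D\phi^2\le C\cE(\phi).
\end{equation}

Now let $y\in\cC\setminus\cF$. Put $\psi=\chi\phi$, where $\chi$ is a radial
cutoff equal to $1$ on $B(y,R/2)$ and to $0$ outside $B(y,R)$. By
(\ref{poincare}), $\cE(\psi)\le C\cE(\phi)$. For $r\le\xi\le R$ on one ray,
Lemma \ref{local}(b) gives
$\mu(r)/\mu(\xi)\le C(\rho(\xi)/\rho(r))^{\bar a}$. Hence
\begin{align*}
\psi(r)^2\mu(r)&\le\int_r^R(\partial_\xi\psi)^2\mu(\xi)\,\xi^n\dd\xi\;
\int_r^R\frac{\mu(r)}{\mu(\xi)}\,\xi^{-n}\dd\xi\\
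&\le C\rho(r)^{-\bar a}\int_0^R|\nabla\psi|_A^2\,\mu(\xi)\,\xi^{n-1}\dd\xi .
\end{align*}
The last step uses (\ref{ray}), $q\le C\xi$, and
$\int_0^R\rho(\xi)^{n-1/2}\xi^{-n}\dd\xi\le C$. Integration against
$r^{n-1}\dd r$ and over directions completes (\ref{H2}).

The lower bound in (\ref{H3}) follows from (\ref{mass}), (\ref{H2}) with
$r=R/2$, and (\ref{poincare}). For the upper bound, use a bump function
supported in a shell $R/2\le|x-y|\le R$.
\qed

\begin{theorem}\label{upper}
Let $\sigma(v)<\alpha<\beta<\sigma(v')$ and $N(\alpha-\sigma(v))\ge C$. Then
\begin{align*}
\P(\dist(x_N,\cF)\ge e^{-N})\le{}&
C(\sigma(v')-\beta)^{(b-1)/2}
\exp\Big(-N\int_\alpha^\beta\lambda^\eps(s)\dd s\Big)\\
&+C\exp\big(-cN^2(\alpha-\sigma(v))\big).
\end{align*}
\end{theorem}

\proof
Let $\tau$ be the first time $t\ge\alpha N$ at which $x_t$ lies in the core
of a point of $\cF$. Let $m_t$ be the density of $x_t$ on $\{\tau>t\}$. We
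use the functional of \cite{holley-stroock,kesidis},
\[
z_t:=\int\frac{m_t^2}{\mu^\eps_{t/N}},
\]
but for the killed process and with $\mu$ unnormalized. The function
$\phi_t=m_t/\mu$ is admissible for $t>\alpha N$. The forward equation and
(\ref{mono}) give
\[
\dot z_t=-2\cE(\phi_t)-\frac1N\int\phi_t^2\,\mu\,\partial_s\log\mu
\le-2\cE(\phi_t)+\frac CNz_t .
\]
The oscillation of $\tV$, which is unbounded as $\eps\downarrow0$, does not
appear because the large part of $\partial_s\log\mu$ is positive. Also
$z_0\le C$, and $z$ can only jump down at time $\alpha N$. Therefore
\[
z_{\alpha N+k}\le Ce^{-2I_k},\qquad
I_k:=N\int_\alpha^{\alpha+k/N}\lambda^\eps(s)\dd s,\qquad
0\le k\le(\beta-\alpha)N .
\]

Let $O=D\setminus\bigcup_{y\in\cF}B(y,r)$ with $r\le R$, and let
$J=(\sigma(v')-\beta)^{(b-1)/2}\ge1$. By (\ref{mass}) and the
Cauchy--Schwarz inequality, $\int_Om_t\le C(r)J\sqrt{z_t}$ for
$\alpha N\le t\le\beta N$. Put $P_k=\P(\tau>\alpha N+k)$. Applying Lemma
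\ref{freeze}(a) outside $O$, we get
\[
P_{k+1}\le C\sqrt r\,P_k+C(r)Je^{-I_k}.
\]
By (\ref{H3}), $I_{k+1}-I_k\le C$. So, taking $r$ to be a small constant,
\[
e^{I_{k+1}}P_{k+1}\le\tfrac12e^{I_k}P_k+CJ .
\]
Thus $P_k\le CJe^{-I_k}$. With $k=\lfloor(\beta-\alpha)N\rfloor$, this bounds
$\P(\tau>\beta N)$ by the first term of the theorem.

On $\{\tau\le\beta N\}$, apply Lemma \ref{freeze}(b) at time $\tau$, with
$\eta=c(\alpha-\sigma(v))$ and $r_1=e^{-N}$. This is allowed because $N\eta$
is large. The probability of a later escape is at most
$CNe^{3N-N^2\eta/12}\le Ce^{-N^2\eta/24}$.
\qed

\begin{corollary}\label{tail}
Let $b=1$. For all $N\ge1$ and $\delta>0$,
\begin{align*}
\P(\dist(x_N,\cG)\ge e^{-N})&\le Ce^{-cN\Delta},\\
\P(V(x_N)>\min V+\delta)&\le Ce^{-cN\delta}.
\end{align*}
In particular, $\E V(x_N)-\min V\le C/N$ uniformly over all $V$ satisfying
(\ref{regular}).
\end{corollary}

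\proof
Let $\alpha$ and $\beta$ trisect $[\sigma(v),\sigma(v')]$. Theorem
\ref{upper} and (\ref{H3}) give
\[
\P(\dist(x_N,\cF)\ge e^{-N})\le Ce^{-cN(v'-v)}
\]
when $N(v'-v)$ is large, and otherwise this holds by enlarging $C$. The
choice $v=\min V$, $v'=v+\Delta$ is the first claim.

For the second, we may assume that $\min V+\delta\le L$ and that $N\delta$ is
large. Since $|\cC|\le C$, we can choose $v,v'$ in
$[\min V,\min V+\delta/2]$ with $v'-v\ge c\delta$. If
$\dist(x_N,\cF)<e^{-N}$, then $V(x_N)\le v+Ce^{-N}\le\min V+\delta$.
Integration in $\delta$ gives the last claim.
\qed

\section{The exact error exponent}

Now fix $V$, and take $v=\min V$ and $v'=v+\Delta$, so that $\cF=\cG$. Write
$s_0=\sigma(v)$ and $s_1=\sigma(v')$. We show that Theorem \ref{upper} is
sharp on the exponential scale. Primed constants may depend on all fixed
quantities, but not on $N$ or $\eps$.

\begin{lemma}\label{limit}
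For $s\in(s_0,s_1)$, $\lambda^\eps(s)\to\lambda^0(s)$ as $\eps\downarrow0$.
\end{lemma}

\proof
A function admissible for $\eps=0$ is admissible for small $\eps$. So
$\limsup\lambda^\eps\le\lambda^0$ by monotone convergence.

Let $\ell=\liminf\lambda^\eps$. Along a sequence $\eps\downarrow0$, choose
admissible $\phi_\eps$ with $\int\phi_\eps^2\mu^\eps=1$ and
$\cE^\eps(\phi_\eps)\to\ell$. They are bounded in $H^1(\cM)$, so a
subsequence converges to some $\phi$, weakly in $H^1$ and strongly in $L^2$.
Pass to the limit on $K_r$, and then let $r\downarrow0$. This gives
$\cE^0(\phi)\le\ell$ and, by (\ref{H1}),
\[
\int_{B(y,R)}\phi^2\mu^0/q<\infty,\qquad y\in\cG .
\]
It also gives $\int\phi^2\mu^0=1$, because by (\ref{H2}) the mass outside
$K_r$ is small uniformly in $\eps$.

Let $\chi_\xi=\min(1,(q/\xi-1)_+)$ on the sets $B(y,R)$ with $y\in\cG$, and
$\chi_\xi=1$ elsewhere. Then $|\nabla\chi_\xi|_A^2$ is at most $12/q$, and it
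vanishes where $q>2\xi$. So $\chi_\xi\phi$ is admissible for small $\xi$, and
its Rayleigh quotient tends to $\cE^0(\phi)$ as $\xi\downarrow0$. Hence
$\lambda^0\le\ell$.
\qed

\begin{lemma}\label{move}
Fix $r\in(0,R]$, $\vartheta>0$ and $\eta\in(0,1]$. There is $c'>0$ such that
\[
\P(x_{t'}\in E\mid x_t=x)\ge c'
\]
for every $E\subset K_r$ of volume at least $\vartheta$, in each of these
cases:
\begin{enumerate}
\item[(a)] $x\in K_r$ and $1/2\le t'-t\le2$;
\item[(b)] $x\in B(y,r)$, $t'=t+1$ and $a_y(t'/N)\le n-\eta$.
\end{enumerate}
\end{lemma}

\proof
(a) Since $n\ge2$, the open set $\Omega=\pi^{-1}\{\dist(\cdot,\cC)>r/2\}$ is
connected. Its Dirichlet heat kernel is therefore bounded below on compact
sets of points and of positive times. So the driftless process stays in
$\Omega$ and ends in $\pi^{-1}E$ with probability bounded below. The drift is
bounded on $\Omega$ uniformly in $N$ and $\eps$. Girsanov's theorem and the
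Cauchy--Schwarz inequality give the claim.

(b) By Lemma \ref{freeze}(c), for a fixed $r_1\le r$ the process visits
$K_{r_1}$ by time $t+1/2$ with probability at least $1/2$. Then apply (a)
with $r_1$ in place of $r$.
\qed

\begin{lemma}\label{block}
Let $s\in(s_0,s_1)$ and $\eta>0$. For all sufficiently small $\delta>0$, and
then for all large $N$,
\[
\inf_{x\in K_R}\P(x_{sN}\in K_R\mid x_{(s-\delta)N}=x)
\ge\exp(-N\delta(\lambda^0(s)+\eta)).
\]
\end{lemma}

\proof
By (\ref{lambda}) and scaling, there are $r,\vartheta>0$ and a function
$\phi$, admissible for $\eps=0$, with
\[
\cE^0_s(\phi)<\lambda^0(s)+\eta/2,\qquad
\int_{K_r}\phi^2\mu_s^0>1+\vartheta .
\]
Let $t_0=(s-\delta)N$ and $t_1=sN$. For $t_0\le t<t_1$ put
\[
\psi_t(x)=\P(x_{t_1}\in K_R\mid x_t=x),\qquad
\dd\nu_t=\phi^2\mu^\eps_{t/N}\dd x,
\]
and $H(t)=-\int\log\psi_t\dd\nu_t\ge0$. The function $\psi$ is smooth and
positive on $\cM$, and $\partial_t\psi=-\cL\psi$. As in the
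Donsker--Varadhan variational formula \cite{dv}, integration by parts gives
\[
\int\frac{\cL\psi}{\psi}\,\phi^2\mu
=T\int\big|\phi\nabla\log\psi-\nabla\phi\big|_A^2\,\mu-\cE(\phi)
\ge-\cE(\phi).
\]
By (\ref{mono}), $\cE^\eps_{t/N}(\phi)\le e^{C\delta}\cE^0_s(\phi)$, and
\[
\dot H(t)\ge-e^{C\delta}\cE^0_s(\phi)-\frac CNH(t).
\]
Since $\phi$ vanishes near $\cG$, and $a_y(s)<n$ for $y\in\cC\setminus\cG$,
Lemma \ref{move} gives $\psi_{t_1-1}\ge c'$ on the support of $\phi$. So
$H(t_1-1)\le C'$, and by Gronwall's lemma
\[
H(t_0+1)\le H_*:=C'+e^{C\delta}N\delta\,\cE^0_s(\phi).
\]

By Markov's inequality, $\{\psi_{t_0+1}<e^{-H_*}\}$ has $\nu_{t_0+1}$-mass at
most $1$. For small $\delta$ and $\eps$, $K_r$ has mass at least
$1+\vartheta$. So $E=K_r\cap\{\psi_{t_0+1}\ge e^{-H_*}\}$ has mass at least
$\vartheta$. On $K_r$ the density of $\nu_{t_0+1}$ is at most the fixed
integrable function $C(r)\phi^2$, so the volume of $E$ is bounded below.
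Lemma \ref{move}(a) now gives $\psi_{t_0}\ge c'e^{-H_*}$ on $K_R$, which
implies the claim.
\qed

\begin{theorem}\label{exact}
For any $\eps=\eps_N\in(0,e^{-N^2}]$ and any $r_N\in[e^{-N},R]$,
\[
\lim_{N\to\infty}\frac1N\log\P(\dist(x_N,\cG)\ge r_N)=-I,\qquad
I:=\int_{s_0}^{s_1}\lambda^0(s)\dd s .
\]
Moreover, $c\Delta^{2-b}\le I\le C\Delta^{2-b}$.
\end{theorem}

\proof
The function $\lambda^0$ is bounded by (\ref{H3}) and measurable by Lemma
\ref{limit}. Theorem \ref{upper}, Lemma \ref{limit} and Fatou's lemma bound
the upper limit by $-\int_\alpha^\beta\lambda^0$. Let $\alpha\downarrow s_0$
and $\beta\uparrow s_1$.

For the lower limit, fix a small $\eta>0$. Consider the intervals
$[s-\delta,s]\subset(s_0,s_1)$ to which Lemma \ref{block} applies and for
which
\[
\delta\lambda^0(s)\le\int_{s-\delta}^s\lambda^0+\eta\delta .
\]
They form a Vitali cover of the Lebesgue points of $\lambda^0$. So finitely
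many disjoint ones cover all of $(s_0,s_1)$ but a set of measure at most
$\eta$. We use the Markov property along the following route.

First, $x_{(s_0-\eta)N}\in K_R$ with probability at least $c'$, by Lemma
\ref{move}, because every $a_y(s_0-\eta)$ is less than $n$.

Next, we require the process to be in $K_R$ at each endpoint of the chosen
intervals, and at $s_1+\eta$ (all times being multiplied by $N$). By Lemma
\ref{block}, the chosen intervals contribute a factor of at least
$e^{-N(I+2\eta)}$. The rest of $[s_0-\eta,s_1+\eta]$ has length at most
$3\eta$. By repeated use of Lemma \ref{move}(a) with $E=K_R$, it contributes
at least $c'c_0^{3\eta N}$, where $c_0>0$ does not depend on $\eta$.

Finally, let $y\in\cC$ have energy $v'$, so that $a_y(s_1+\eta)>n$. Fix
$r_1\le R$ for which Lemma \ref{freeze}(b) applies from then on, and fix $r$
much smaller than $r_1^3$. One unit of time later the process is in the shell
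$r/2\le|x-y|<r$ with probability at least $c'$. For large $N$, it then stays
in $B(y,r_1)$ until time $N$ with probability at least $1/2$.

On this route $\dist(x_N,\cG)\ge R$. The lower limit is therefore at least
$-I-2\eta+3\eta\log c_0$, and $\eta$ is arbitrary.

Since $c\Delta\le s_1-s_0\le C\Delta$, (\ref{H3}) gives the bounds on $I$,
except the upper bound for $b=0$. For that, take a cutoff $\phi$ equal to $1$
on $B(y,R/2)$ and to $0$ outside $B(y,R)$, with $y$ as above. Then
$\cE^0_s(\phi)\le C$, while Lemma \ref{local}(b) gives
$\int\phi^2\mu^0_s\ge c/(n-a_y(s))$. Hence $\lambda^0(s)\le C(s_1-s)$.
\qed

For $b=0$, the logarithm of the error is thus of the order of the squared gap
divided by the sweep rate $1/N$. This is the scaling of the Landau--Zener
formula of quantum annealing \cite{zener,morita-nishimori}, although the gap
here is one of classical energies. It arises because the second-lowest well
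releases the process more and more slowly as its own freezing time
approaches. For $b=1$ that well keeps a bounded mass until it freezes, by
(\ref{mass}), and there is no slowdown.

\section{Discussion: Scope of the construction}

\subsection{Fixed auxiliary functions}

The function (\ref{aux}) sharpens with $N$, through $\eps$. A fixed smooth
function of small amplitude cannot do the same work, even under schedules
that depend on $N$ and $V$ and are not monotone. The next result is a
diffusion analogue, without the sharp exponent, of the lower bound in
\cite{catoni92}.

\begin{theorem}\label{nogo}
Let $y$ be a local minimizer of the regular function $V$, let $r>0$ be small,
and let $\tV\in C^\infty(\bar D)$ be arbitrary. There are
$\Gamma_*,c',C'>0$ with the following property. For all $N\ge2$, and all
continuous $T>0$ and $0\le\Gamma\le\Gamma_*$ on $[0,N]$, the network
(\ref{machine}) with uniform initial law has
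\[
\P(|x_N-y|<r)\ge c'N^{-C'} .
\]
\end{theorem}

\proof
Take $V(y)=0$ and $B=B(y,r)$. Let $4\zeta>0$ be the minimum of $V$ on
$|x-y|=r$. If $\Gamma_*$ is small, there is $c_1\in(0,\zeta]$ with
$\nabla V\cdot A\nabla(V-\Gamma\tV)\ge c_1$ on $B\cap\{V\ge\zeta\}$. Write
\[
\dd V(x_t)=-\nabla V\cdot A\nabla(V-\Gamma\tV)\dd t+\dd Y_t .
\]
The drift of $Y$ and the rate of its quadratic variation are $\mbox{O}(T)$.

Let $\vartheta=\kappa/\log N$ with $\kappa$ a small constant, and let
$Q(t)=\int_t^{\min(t+1,N)}T$. Let $t_*$ be the least $t$ such that
$Q\le\vartheta$ on $[t,N]$. Cut $[t_*,N]$ into unit intervals, the last
possibly shorter. By the exponential martingale inequality and a union bound,
with probability at least $1/2$ the oscillation of $Y$ is at most $c_1$ on
each. On that event, during any period of length $\ell$ spent in
$B\cap\{V\ge\zeta\}$, $V$ rises by at most $c_1(\ell+2)-c_1\ell\le2\zeta$. So
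a process in $B\cap\{V\le\zeta\}$ at time $t_*$ ends in $B$ with probability
at least $1/2$. This settles the case $t_*=0$.

Otherwise $Q(t_*)=\vartheta$, and we use the coupling of \cite{atw}. In the
coordinates $\omega^k=\arcsin x^k$,
\[
\dd\omega^k=-\frac1w\big[\partial_{\omega^k}(V-\Gamma\tV)+T\tan\omega^k\big]
\dd t+\sqrt{2T/w}\dd W^k .
\]
At time $t_*$, start one copy anywhere and a second in $B\cap\{V\le\zeta\}$,
with the same noise. Until they meet, give the second an extra drift of size
$KT/\vartheta$ towards the first. Since $\tan$ is increasing, their distance
$\varrho$ satisfies $\dot\varrho\le C'\varrho-KT/\vartheta$. For a large
constant $K$, they therefore meet by time $\min(t_*+1,N)$. The Girsanov
density that removes the extra drift has second moment at most
$e^{C'/\vartheta}$. By the Cauchy--Schwarz inequality, the first copy ends in
$B$ with probability at least
$\frac14e^{-C'/\vartheta}=\frac14N^{-C'/\kappa}$.
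\qed

\subsection{Ising energies}

We have not assumed, as \cite{kesidis} does, that the ground states are
interior. So the results cover generic Ising energies
\[
V(x)=-\sum_{j<k}J_{jk}x^jx^k-\sum_kg_kx^k ,
\]
whose unique ground state is a corner. Here $\Delta$ is the usual gap between
the two lowest corner energies. Indeed, if $y\in\cC$ and $|y^k|<1$, then $V$
is constant on the $k$th coordinate line through $y$. That line meets a facet
which does not contain the ground state, and $V$ attains its minimum over a
facet at a corner.

\subsection{Cooling to zero}

The schedules $\Gamma=ne^{-t/N}$ and $T=2e^{-2t/N}$ may be continued for all
$t\ge0$. Near a ground state $y$, regularity gives $(x-y)\cdot\nabla V\ge0$,
and $h'\log\rho(p)\ge0$ there. So the $\nabla V$ term of (\ref{nhat}) is
nonpositive, and the last term decreases as $\Lambda$ grows. The upper bounds
on $\hat n$ used in Lemma \ref{freeze}(b) therefore persist. The factor $N$
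in that lemma only bounds $\int T\dd t$, and here $\int_0^\infty T\dd t=N$.
Hence Theorem \ref{upper} for $\cF=\cG$ holds with
$\sup_{t\ge N}\dist(x_t,\cG)$ in place of $\dist(x_N,\cG)$, under geometric
decay of both parameters.

\subsection{Limitations}

The rate of the schedule must be matched to the desired confidence in
advance. For methods that keep exploring forever, a summable error is
impossible \cite[Proposition 1]{ery1}. We have not tracked the dependence of
the constants on $n$ and $L$, and we make no claim of efficiency in high
dimension. Finally, the results concern the continuous-time network. Its
noise is Wong's, and its drift is bounded away from $\cC$ uniformly in
$\eps$, but $\nabla\tV$ is of order $1/r$ at distance $r\ge\eps$ from an
equilibrium. We do not analyze the cost of simulating it digitally.

\end{document}
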